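# The Cost of Detecting Line Segments by Subtraction-Free Scans With Flat Templates

Claude

*Autonomous unpublished manuscript*

**Abstract**—Multiscale line detectors build sums along long segments out of sums along shorter ones. We determine the cost of this strategy for an $n\times n$ image in white Gaussian noise. Our model is a nonadaptive linear circuit with positive coefficients and arbitrary wiring, followed by thresholds calibrated by the union bound. The thresholded templates must be *flat*, a norm condition met by every indicator of a set of pixels. In this model we prove two results.

i) Near-optimal detection, at amplitude $2(1+\eta)\sqrt{\log n}$, takes $\Theta(n^2\log^2 n)$ gates. In particular, the two-scale beamlet recursion cannot achieve it at the cost $O(n^2\log n)$ proposed by Arias-Castro, Donoho, and Huo.

ii) For amplitudes $A$ from this level up to $\log n$, the cost is $n^2\log^4 n/A^4$, within a power of $\log(2A/\sqrt{\log n})$. With $O(n^2\log n)$ gates, the smallest detectable amplitude is $(\log n)^{3/4+o(1)}$.

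**Index Terms**—Beamlets, circuit lower bounds, detecting line segments, Hough transform, martingales, scan statistics.

## I. INTRODUCTION

Consider an $n\times n$ image $A\xi_S+Z$, where $Z$ is standard white Gaussian noise and $\xi_S$ is the unit-norm pixel array of an unknown segment $S$ joining two pixel corners. We wish to test whether $A=0$.

Arias-Castro, Donoho, and Huo [1] showed that the detection threshold is $A\sim2\sqrt{\log n}$. They also stated that $O(n^2\log n)$ flops suffice to approach it, and gave a lower bound of $n^{2-\eta}$ flops. Their algorithm forms approximate line sums recursively, using positive weights, and compares the largest standardized sum with a threshold. Similar recursions are used to find streaks in astronomical images [12].

We ask how efficient any algorithm of this kind can be, whatever its dictionary and its order of summation.

### A. Positive Scans

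Let $n=2^J$. Pixel $p=(x,y)$, $0\le x,y<n$, is the square $[x,x+1)\times[y,y+1)$. For a segment $S$ of slope in $[-1,1]$ spanning $m$ columns, let $P_S(p)$ be the horizontal extent of $S\cap p$. Then $\xi_S=P_S/\|P_S\|_2$. Each of the $m$ columns has at most two nonzero entries, which sum to one, so
$$m/2\le\|P_S\|_2^2\le m. \tag{1.1}$$
For steeper segments, exchange the axes.

Our lower bounds use only the set $\mathbb L_n$ of the $n^2$ segments joining $(0,y_0)$ to $(n,y_1)$, with integers $0\le y_0,y_1<n$. We identify them with affine functions $\ell(x)=y_0+bx$.

A *positive circuit* is an acyclic network whose inputs are the pixel values. Each gate forms a linear combination, with positive coefficients, of two earlier nodes, called its children. The children may coincide. Each node computes the inner product of the image with a nonnegative array $T$, its *template*. Put $\rho(T,S)=\langle T,\xi_S\rangle/\|T\|_2$.

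*Definition 1.1:* A template is **$\Lambda$-flat** if
$$\|T\|_1\|T\|_\infty\le\Lambda\|T\|_2^2 .$$
A **$\Lambda$-flat positive scan** selects nodes of a positive circuit whose templates are $\Lambda$-flat. It rejects when the value of some selected node exceeds $t_T\|T\|_2$. The thresholds must obey $\sum_T\bar\Phi(t_T)\le1/4$, where $\bar\Phi$ is the standard normal tail.

Every indicator is 1-flat. A pixelized curve of length at least one, with bounded length in each pixel, is $O(1)$-flat. Intermediate nodes are unrestricted, as are depth and fan-out.

### B. Main Results

*Theorem 1.2:* Fix $\Lambda\ge1$. Let $n$ be large and $\sqrt{\log n}\le A\le\log n$. A $\Lambda$-flat positive scan whose power at amplitude $A$, averaged over $\mathbb L_n$, is at least $3/4$ has at least
$$c_\Lambda\,\frac{n^2\log^4n}{A^4\,\log^C\!\big(2A/\sqrt{\log n}\big)}$$
gates. Here $C$ is an absolute constant.

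*Theorem 1.3:* Fix $\eta>0$ and let $2(1+\eta)\sqrt{\log n}\le A\le\log n$. There is an 11-flat positive scan with at most $C_\eta n^2\log^4n/A^4$ gates whose level tends to zero and whose power tends to one, uniformly over segments joining pixel corners.

At any fixed multiple of the detection threshold above one, the two bounds agree at $n^2\log^2n$. A scan with $O(n^2\log n)$ gates needs $A\ge(\log n)^{3/4}/(\log\log n)^{O(1)}$, and $A=(\log n)^{3/4}$ suffices.

Theorem 1.2 follows from a statement that involves neither noise nor thresholds.

*Theorem 1.4:* There are absolute constants $c,C,n_0$ with the following property. Let $n\ge n_0$, $0<\kappa\le1\le\Lambda$, and $\Lambda/\kappa\le\log^2n$. Suppose that, for at least a quarter of the $\ell\in\mathbb L_n$, a positive circuit contains a $\Lambda$-flat template $T$ with $\rho(T,\ell)\ge\kappa$. Then its number of gates satisfies
$$N\ \ge\ c\,\frac{\kappa^4}{\Lambda^2}\cdot\frac{n^2\log^2n}{\log^C(8\Lambda/\kappa)}.$$

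### C. The Source of the Extra Logarithm

Joining two short segments into a longer one creates a small misalignment. The squares of these misalignments add over $\log n$ scales. To keep a constant correlation, the typical misalignment must therefore be of order $\varepsilon=1/\sqrt{\log n}$ pixels. Resolving both position and slope to this precision takes $n^2/\varepsilon^2$ nodes at each scale.

The proof must make sense of this for a circuit that has no designated scales, and whose templates may put most of their weight far from any line. We find the scales as stopping times of a random walk through the circuit. We measure misalignment by a martingale of vertical profiles.

### D. Related Work

Fast recursive line sums are due to Götz and Druckmüller [8], Brady [3], and Brandt and Dym [4]. Smirnov and Karpenko [13] showed that the standard dyadic patterns typically deviate from lines by order $\sqrt{\log n}$. Oversampling reduces the deviation [3], and Kazimirov and Nikolaev [10] obtain bounded maximal deviation with $O(n^2\log^3n)$ additions. The construction behind Theorem 1.3 is a tuning of these known ideas.

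The closest lower bound is that of Khanipov [11]: $\Omega(n^2\log n)$ additions are needed for the dyadic patterns, and for suitable families of patterns confined to strips of bounded width. Detection does not require confinement to a strip, so bounds under that hypothesis do not apply to it. Logarithmic error is also unavoidable for consistent digital rays [5], but circuits need not be consistent.

Our counting step borrows Córdoba's method of summing over pairs of lines by angle [6], and the idea of averaging entropy over scales, as in [9].

### E. Contributions and Scope

The main contribution is Theorem 1.4, which assumes only correlation and flatness and gives the sharp power of $\kappa$.

It also bears on Section VI-E of [1], where the accuracy of the two-scale recursion is described by a function of the subpixel spacing alone. By Theorem 1.4, no such guarantee for the whole recursion can be uniform in $n$. We do not claim that Theorem 1.3 of [1] is false. Fourier methods, also mentioned there, use subtraction and escape our bound (Section V-B).

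We do not treat data-dependent algorithms, and we do not know whether flatness can be dropped.

## II. A RANDOM WALK THROUGH THE CIRCUIT

Sections II, III, and IV-A prove Theorem 1.4. Put
$$q=\log(8\Lambda/\kappa),\qquad \delta=1/(4q),\qquad \omega=\delta/500 .$$
We write $a\lesssim b$ for $a\le Cq^Cb$ with $C$ absolute. Note that $q=O(\log J)$. Throughout, $n$ is large.

### A. Choosing a Width

For each line covered by the hypothesis, choose a suitable node $g_\ell$, and let $T_\ell$ be its template scaled to unit $\ell^2$ norm. The array $\xi_\ell$ is supported where $|y-\ell(x)|\le2$. By (1.1), its entries are at most $\sqrt{2/n}$ and their sum is at most $\sqrt{2n}$. Hence $T_\ell$ has mass at least $\kappa\sqrt{n/2}$ on this support. With flatness, we get
$$\kappa/\sqrt{2n}\le\|T_\ell\|_\infty\le\sqrt2\Lambda/(\kappa\sqrt n).$$

By pigeonholing, there is a number $a$ such that a fraction at least $c/q$ of all lines have $a/2<\|T_\ell\|_\infty\le a$. These lines have $\|T_\ell\|_1\le2\Lambda/a$. Set $T_\ell=0$ for all other lines.

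For $R\ge1$ define
$$D(R)=\frac1{n^2R}\sum_{\ell}\sum_pT_\ell(p)\,e^{-|y-\ell(x)|/R}.$$
Then $D(1)\ge c\kappa\sqrt n/q$, and $D(R)\le C\sqrt{n/R}$ by Cauchy–Schwarz. Fix $R\in\{1,2,4,\dots\}$ maximizing $R^\delta D(R)$. Comparison with $R=1$ gives $R\le(Cq/\kappa)^4$, so $R^\delta\le C$. Therefore
$$D(R)\gtrsim\kappa\sqrt n,\qquad D(2R)\le(1-\delta/2)D(R). \tag{2.1}$$

Set
$$\varphi(z)=e^{-|z|/R},\qquad w=4R\log(2/\omega),\qquad \varepsilon=R/\sqrt J .$$
Let $k_0$ be the least integer with $2^{k_0}\ge128w/(\delta R)$. Both $e^{w/R}$ and $2^{k_0}$ are $\lesssim1$.

Let $\mathrm{Tube}_\ell$ be the set of pixels with $|y-\ell(x)|\le w$, and let $\mathrm{Tube}_\ell[I]$ be its part with $x\in I$.

### B. The Walk

Let $\mu_g$ be the template of node $g$, scaled to total mass one. Put
$$m(\ell,g)=\sum_p\mu_g(p)\varphi(y-\ell(x)),\qquad \nu_{\ell,g}(p)=\frac{\mu_g(p)\varphi(y-\ell(x))}{m(\ell,g)} .$$

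Draw $\ell$ with probability $\|T_\ell\|_1m(\ell,g_\ell)/(n^2RD(R))$, and start at $g_0=g_\ell$. At a gate, $\mu_g=c'\mu_{g'}+c''\mu_{g''}$ with $c'+c''=1$. Move to $g'$ with probability $c'm(\ell,g')/m(\ell,g)$, and otherwise to $g''$.

The walk $(g_t)$ is absorbed at a pixel $(X,Y)$. Given $\mathcal F_t=\sigma(\ell,g_0,\dots,g_t)$, this pixel has law $\nu_{\ell,g_t}$.

Since $T_\ell\le a$, every line and column satisfy
$$P(\ell,\,X=x)\le B/n^3,\qquad B=Can/D(R)\le J^5. \tag{2.2}$$
The process $1/m(\ell,g_t)$ is a martingale with mean at most $2\Lambda/(aRD(R))$. By the maximal inequality, with probability at least $1-\omega$,
$$m(\ell,g_t)\ge M:=\omega aRD(R)/(2\Lambda)\quad\text{for all }t. \tag{2.3}$$
From (2.1),
$$M/B\gtrsim R\kappa^2/\Lambda. \tag{2.4}$$

Let $\Delta=Y-\ell(X)$. Since $Ee^{|\Delta|/(2R)}=2D(2R)/D(R)\le2$,
$$P(|\Delta|>w)\le\omega^2/2. \tag{2.5}$$

Finally, put $\Gamma(z)=\varphi(\Delta-z)/\varphi(\Delta)$. The Laplace densities $k_R(z)=e^{-|z|/R}/(2R)$ satisfy $k_{2R}=\frac14k_R+\frac34k_R*k_{2R}$, as their Fourier transforms show. Thus (2.1) gives
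$$\int k_{2R}(z)\,E\Gamma(z)\,dz\le1-\delta/2 .$$
The mass of $k_{2R}$ outside $[-w,w]$ is $\omega^2/4$. So we can fix $z_0\in(0,w]$ with
$$E\big[\Gamma(z_0)+\Gamma(-z_0)\big]\le2(1-\delta/4). \tag{2.6}$$

### C. Scales and Profiles

Let $\mathcal J=\{1,\dots,\lfloor J/2\rfloor\}$. For a shift $s\in\{0,\dots,n-1\}$, the *level-$j$ intervals* are the sets of integers on which $\lfloor(x+s)/2^j\rfloor$ is constant. Write $I_j(x)$ for the one containing $x$.

Call a column $x$ *$j$-interior* if, for every $k\ge0$, all columns within distance $\omega2^{j+5k/6}$ of $x$ lie in $I_{j+k}(x)$. For uniform $s$, this fails with probability at most $\sum_k2\omega2^{-k/6}\le19\omega$. Fix $s$ so that the probability that $X$ is not $j$-interior, averaged over $j\in\mathcal J$, is at most $19\omega$.

Let $\tau_j$ be the first time $t$ at which the $x$-marginal of $\nu_{\ell,g_t}$ gives mass at least $1-\omega$ to some closed interval of length $2^{j+k_0+1}$. These are stopping times, $\tau_{j+1}\le\tau_j$, and $\tau_j=0$ for $j\ge J$.

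For any affine function $\ell$, a node $g$, and an interval $I$ of positive $\mu_g$-mass, define
$$F_{g,I}(\ell)=\sum_{p:\,x\in I}\mu_g(p)\varphi(y-\ell(x)),\qquad G[\ell,g,I](z)=\frac{F_{g,I}(\ell+z)}{F_{g,I}(\ell)} .$$
We call $G$ a *profile*. It has $G(0)=1$, and $\log G$ is $1/R$-Lipschitz.

We compare profiles using
$$\|G\|^2=w\int_{-2w}^{2w}G'(z)^2dz,\qquad \mathrm{dist}(G,\tilde G)=\int_{-2w}^{2w}\big|(\log G)'-(\log\tilde G)'\big|\,dz .$$
On $[-2w,2w]$ we have $1/G\lesssim1$ and $\sup|G-\tilde G|\le\int|G'-\tilde G'|\le2\|G-\tilde G\|$. Hence
$$\mathrm{dist}(G,\tilde G)\lesssim\|G-\tilde G\|. \tag{2.7}$$

The profiles met along the walk are
$$G_j:=G[\ell,g_{\tau_j},I_j(X)]=E\big[\Gamma\mid\mathcal F_{\tau_j},I_j(X)\big].$$
As $j$ decreases they form a Hilbert-space martingale. Since $\|\Gamma\|\lesssim1$,
$$\sum_jE\|G_j-G_{j+1}\|^2\lesssim1. \tag{2.8}$$

For $L\ge1$ put
$$r_L=\big\lceil\tfrac65\big(k_0+L+\log_2(1/\omega)\big)\big\rceil,\qquad V_{j,L}=\|G_j-G_{j+r_L}\|^2 .$$
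Orthogonality of martingale increments gives $\sum_jEV_{j,L}\lesssim L$.

### D. Good Scales

Call $j\in\mathcal J$ *good*, for a given outcome of the walk, if the following hold.

- **[G1]** $\tau_j\ge1$, and $X$ is $j$-interior.
- **[G2]** For all $t$, $m(\ell,g_t)\ge M$ and $\nu_{\ell,g_t}(\mathrm{Tube}_\ell)\ge1-\omega/2$.
- **[G3]** $\nu_{\ell,g_{\tau_j}}(\mathrm{Tube}_\ell[I_j(X)])\ge\omega2^{-k_0-2}$.
- **[G4]** For all $t$ and $L$, $E[V_{j,L}\mid\mathcal F_t]\le K_0L^3/J$.
- **[G5]** $G_j(z_0)+G_j(-z_0)\le2(1-\delta/8)$.

*Lemma 2.1:* For a suitable $K_0\lesssim1$, the probability that $j$ is good, averaged over $\mathcal J$, is at least $\delta/16$.

*Proof:* By (2.2), $P(\tau_j=0)\le B2^{j+k_0+3}/n\le\omega$. So [G1] fails with average probability at most $20\omega$.

By (2.3), (2.5), and the maximal inequality, [G2] fails with probability at most $2\omega$.

For [G3], the interval in the definition of $\tau_j$ meets at most $2^{k_0+2}$ level-$j$ intervals. Those violating the inequality carry conditional mass at most $\omega$ inside the tube. Adding the chances of falling outside that interval or outside the tube gives at most $3\omega$.

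By the maximal inequality, [G4] fails with average probability $\lesssim K_0^{-1}\sum_LL^{-2}$. Choose $K_0$ to make this at most $\omega$.

Finally, (2.6) and Markov's inequality show that [G5] holds with probability at least $\delta/8$. The lemma follows from $\delta/8-26\omega\ge\delta/16$. $\square$

## III. THE LINES SERVED BY ONE GATE

At a good scale, the edge crossed at time $\tau_j$ confines the slope of $\ell$, and a slightly shifted height of $\ell$, to a short list.

### A. Frames

A *frame* of scale $j$ and lag $L$ consists of a gate $h$, a child $g$ of $h$, a level-$j$ interval $I$, and a level-$(j+L-1)$ interval $I'$. All distances from points of $I$ to points of $I'$ must lie in $[2^{j+k_0+L-2},2^{j+k_0+L+1}]$.

*Lemma 3.1:* If $j$ is good, there is a frame of scale $j$ and lag $L\le J$, with $h=g_{\tau_j-1}$, $g=g_{\tau_j}$, and $I=I_j(X)$, such that
$$\mu_g(\mathrm{Tube}_\ell[I])\cdot\mu_h(\mathrm{Tube}_\ell[I'])\gtrsim M^2/L^2, \tag{3.1}$$
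$$\mathrm{dist}\big(G[\ell,g,I],\,G[\ell,h,I']\big)\lesssim L^3/\sqrt J, \tag{3.2}$$
$$\log G[\ell,g,I](z_0)+\log G[\ell,g,I](-z_0)\le-\delta/4. \tag{3.3}$$

*Proof:* Let $k\ge j$ be the largest index with $\tau_k=\tau_j$. The condition defining $\tau_k$ fails at $h$. With [G2], this shows that $\nu_{\ell,h}$ gives mass more than $\omega/2$ to the tube pixels with $|x-X|>2^{k+k_0}$. Hence, for some $L$ with $k-j+1\le L\le J$, it gives mass at least $\omega/(4L^2)$ to the tube pixels with
$$2^{j+k_0+L-1}<|x-X|\le2^{j+k_0+L}.$$

This range meets at most $2^{k_0+3}$ intervals of level $j+L-1$. One of them, $I'$, has $\nu_{\ell,h}(\mathrm{Tube}_\ell[I'])\gtrsim L^{-2}$. Since $\varphi\le1$, [G2] and [G3] give (3.1).

Write $r=r_L$. By [G1], $I'\subset I_{j+r}(X)$. Also $j+r>k$, so $\tau_{j+r}\le\tau_j-1$.

For any fixed $t$, on the $\mathcal F_t$-event $\{\tau_{j+r}\le t\le\tau_j\}$, the profile $G_{j+r}$ is determined by $\mathcal F_t$ and $I_{j+L-1}(X)$. The conditional mean of $G_j$ given the same information is $G[\ell,g_t,I_{j+L-1}(X)]$. Apply Jensen's inequality at the value $t=\tau_j-1$ of our outcome, and keep only the term for $I'$:
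$$\nu_{\ell,h}(x\in I')\,\big\|G[\ell,h,I']-G_{j+r}\big\|^2\le E[V_{j,L}\mid\mathcal F_t]\le K_0L^3/J .$$
Condition [G4] at absorption also gives $\|G_j-G_{j+r}\|^2\le K_0L^3/J$. The triangle inequality and (2.7) yield (3.2).

Inequality (3.3) follows from [G5] and concavity of the logarithm. $\square$

Say that a line *fits* a frame if (3.1)–(3.3) hold, with the constants just obtained. Let $x_1$ and $x_2$ be the left endpoints of $I$ and $I'$.

### B. Slopes

*Lemma 3.2:* Fix $h$, $g$, and $L$. The pairs consisting of a frame and a fitting line, over all scales together, can be divided into $\lesssim L^2/M^2$ classes such that, within a class:

1) the frame is the same;
2) the values $\ell(x_1)$ differ by at most $\delta R/32$;
3) the slopes differ by $\lesssim L^32^{-L}\,\varepsilon2^{-j}$.

*Proof:* For each frame, choose a maximal family of fitting lines whose sets $\mathrm{Tube}_\ell[I]\times\mathrm{Tube}_\ell[I']$ are disjoint. A pair of pixels belongs to at most four frames, because its horizontal separation leaves at most four values of $j$. By (3.1), the total number of chosen lines is $\lesssim L^2/M^2$.

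Every fitting line is within $2w$ of one chosen line both at a point of $I$ and at a point of $I'$. It is then within $4w$ of that line at $x_1$ and $x_2$. Group the fitting lines accordingly. Split each group into $\lesssim1$ classes in which the values at $x_1$, and those at $x_2$, differ by at most $\delta R/32$.

It remains to prove 3). Let $\ell,\tilde\ell$ be in one class. Put $d_i=\tilde\ell(x_i)-\ell(x_i)$ and $d=d_2-d_1$. Let
$$f_1(z)=\log F_{g,I}(\ell+z),\qquad f_2(z)=\log F_{h,I'}(\ell+z),$$
and define $\tilde f_1,\tilde f_2$ likewise from $\tilde\ell$.

On each of $I$ and $I'$, the function $\tilde\ell-\ell$ varies by at most $2^{1-k_0}|d|$. Hence
$$|\tilde f_i(z)-f_i(z+d_i)|\le2^{1-k_0}|d|/R .$$
By (3.2), both $f_1-f_2$ and $\tilde f_1-\tilde f_2$ have oscillation at most some $e_0\lesssim L^3/\sqrt J$ on $[-2w,2w]$. So the function $f_1(z+d_2)-f_1(z+d_1)$ has oscillation at most $2e_0+2^{3-k_0}|d|/R$ on $[-w,w]$.

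Its integral over $[0,z_0]$ minus its integral over $[-z_0,0]$ equals
$$\int_{d_1}^{d_2}\big[f_1(t+z_0)-2f_1(t)+f_1(t-z_0)\big]\,dt .$$
By (3.3), the bracket is at most $-\delta/4+4|t|/R\le-\delta/8$. Therefore
$$\delta|d|/8\le w\big(2e_0+2^{3-k_0}|d|/R\big).$$
By the choice of $k_0$, this gives $|d|\le32we_0/\delta\lesssim L^3\varepsilon$. Dividing by $|x_2-x_1|$ proves 3). $\square$

### C. Anchors

Lines in one class may differ in height by far more than $\varepsilon$. We remove this freedom by moving each line to a peak of its profile.

For every outcome and every $j\in\mathcal J$, take $g=g_{\tau_j}$ and $I=I_j(X)$, with left endpoint $x_1$. Round the slope of $\ell$ down to a multiple $\hat b$ of $\varepsilon2^{-j}$. Let $\hat\ell$ be the line of slope $\hat b$ that agrees with $\ell$ at $x_1$. Then $|\hat\ell-\ell|\le\varepsilon$ on $I$.

For a parameter $u\in[-1/R,1/R]$, let $\Theta_j$ be the smallest maximizer of
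$$f(z)-uz\quad\text{on }[-z_0,z_0],\qquad f(z)=\log F_{g,I}(\hat\ell+z).$$
Call $\ell(x_1)+\Theta_j$ the *anchor*. Say that $j$ is *anchored* if it is good and $|\Theta_j|\le z_0-\delta R/40$. Appendix I proves the following.

*Lemma 3.3:* There is a value of $u$ for which
$$\sum_{j\in\mathcal J}P(j\text{ is anchored})\gtrsim J,\qquad \sum_{j,\,j+1\in\mathcal J}E|\Theta_{j+1}-\Theta_j|\lesssim J\varepsilon .$$

Fix this $u$. To each anchored scale of each outcome, assign one frame from Lemma 3.1. Its *type* is the triple consisting of its class in Lemma 3.2, the rounded slope $\hat b$, and the anchor.

*Lemma 3.4:* There are $\lesssim NL^2/M^2$ types of lag $L$.

*Proof:* There are at most $2N$ pairs $(h,g)$. Each class admits $\lesssim1$ values of $\hat b$, by Lemma 3.2.

Given $g$, $I$, and $\hat b$, consider the function
$$v\longmapsto\log F_{g,I}\big(v+\hat b(\,\cdot-x_1)\big)-uv .$$
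Each anchor at an anchored scale is the smallest maximizer of this function within distance $\delta R/40$ of itself. Distinct anchors are therefore more than $\delta R/40$ apart. In one class they lie in an interval of length $3w$, so there are $\lesssim1$ of them. $\square$

## IV. THE LOWER BOUNDS

### A. Proof of Theorem 1.4

The last ingredient says that shifts which vary slowly across scales cannot make many lines meet. It is proved in Appendix II.

*Lemma 4.1:* Let $(\ell,X)$ obey (2.2). Let $\Theta_j$, $j\in\mathcal J$, be random variables on the same space, with $|\Theta_j|\le w$. Suppose that $1\le w\le J\lambda$, $J^{-1/2}\le\zeta\le1$, and
$$\sum_jE|\Theta_{j+1}-\Theta_j|\le\zeta^2J\lambda .$$
Then there are events $\mathcal R_j$, with $\sum_jP(\mathcal R_j^c)\le C\zeta J$, having the following property. For every $j\in\mathcal J$ and $\gamma>0$, the probability that two independent copies

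1) both lie in $\mathcal R_j$ and have $j$-interior columns $X,X'$,
2) have $I_j(X)=I_j(X')$, with left endpoint $x_1$, and
3) satisfy $|b-b'|\le\gamma\lambda2^{-j}$ and $\ell(x_1)+\Theta_j=\ell'(x_1)+\Theta'_j$

is at most
$$C\omega^{-1}B^2\big(\gamma^{1/3}+\gamma^2+n^{-1/3}\big)\lambda^2/n^2 .$$

We apply this to the shifts of Lemma 3.3. Choose $\zeta\gtrsim1$ so small that $C\zeta J$ is at most half of $\sum_jP(j\text{ is anchored})$. Then choose $\lambda$, with $\varepsilon\le\lambda\lesssim\varepsilon$, so that the variation hypothesis holds. The other hypotheses hold for large $n$.

A type $\mathsf t$ determines its scale $j$. Let $P(\mathsf t)$ be the probability that $\mathcal R_j$ occurs and $j$ is anchored with type $\mathsf t$. The sum of all $P(\mathsf t)$ is $\gtrsim J$. So for some lag $L\le J$,
$$\sum_{\mathsf t\text{ of lag }L}P(\mathsf t)\gtrsim J/L^2 .$$

Two independent outcomes counted by the same $P(\mathsf t)$ satisfy 1)–3) with $\gamma\lesssim L^32^{-L}$. Summing Lemma 4.1 over $j$ gives
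$$\sum_{\mathsf t\text{ of lag }L}P(\mathsf t)^2\lesssim JB^2\big(L^62^{-L/3}+n^{-1/3}\big)\varepsilon^2/n^2 .$$
By Cauchy–Schwarz and Lemma 3.4,
$$J^2\lesssim N\cdot\frac{JB^2\varepsilon^2}{M^2n^2}\cdot L^6\big(L^62^{-L/3}+n^{-1/3}\big).$$
The last factor is bounded, because $L\le J$. Using $\varepsilon^2=R^2/J$ and (2.4),
$$N\gtrsim n^2J^2\Big(\frac M{BR}\Big)^2\gtrsim\frac{\kappa^4}{\Lambda^2}\,n^2J^2 .\qquad\square$$

### B. Proof of Theorem 1.2

We may assume that the circuit has at most $n^3$ nodes. Put $\kappa=\sqrt{\log n}/(20A)$. Call $\ell$ *poor* if $\rho(T,\ell)<\kappa$ for every selected template $T$.

Now let $\ell$ be uniform on $\mathbb L_n$. A fixed pixel lies in the support of $\xi_\ell$ with probability at most $9/n$. Cauchy–Schwarz then gives $E\rho(T,\ell)^2\le9/n$ for every $T$.

The power against $\ell$ is at most $\sum_T\bar\Phi(t_T-A\rho(T,\ell))$. For poor $\ell$, the terms with $t_T>4\sqrt{\log n}$ total at most $n^3n^{-9/2}$. Below $4\sqrt{\log n}$, the normal hazard rate is at most $5\sqrt{\log n}$. So each remaining term is at most
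$$\bar\Phi(t_T)\exp\big(5A\sqrt{\log n}\,\rho(T,\ell)\big).$$

For poor $\ell$ the exponential is at most $n^{1/4}$. It is $1+o(1)$ unless $\rho(T,\ell)>n^{-1/4}$, an event of probability at most $9n^{-1/2}$. Consequently the average power is at most
$$P(\ell\text{ is not poor})+1/4+o(1).$$
At least a quarter of the lines are thus not poor, and Theorem 1.4 applies. $\square$

## V. MATCHING CONSTRUCTIONS

### A. Proof of Theorem 1.3

It suffices to treat slopes in $[-1,1]$. In this section $\varepsilon>0$ and $\delta\le1/4$ are free parameters.

*1) The pyramid:* For each dyadic block of $2^j$ columns, create a node for every segment across it whose endpoint heights lie in $\varepsilon\mathbb Z\cap[0,n]$ and differ by at most $2^j+2\varepsilon$. For $j\ge1$, round the midpoint height up or down to $\varepsilon\mathbb Z$, add the nodes of the two resulting halves, and average over the two roundings. The halves again satisfy the height constraints. This takes $O(Jn^2/\varepsilon^2+n^2)$ gates. The leaves, $j=0$, are specified below.

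*2) The selected templates:* Suppose $S$ lies on the line $\ell$ and spans $m$ columns. Take the largest $j$ with $2^j\le\max(1,\delta m)$. At most $2/\delta$ blocks of length $2^j$ lie in the span of $S$, and they miss at most $2\delta m$ of its columns.

Round down to $\varepsilon\mathbb Z$ the heights of $S$ at the two ends of this run of blocks. Interpolate linearly, and round down again at the intermediate block boundaries. Select the sum $T$ of the corresponding nodes. As $S$ varies, these sums cost $O_\delta(Jn^2/\varepsilon^2+n^2)$ further gates.

Unwinding the recursion, $T$ is the expected sum of the leaves along a random polygon $f$. The initial rounding moves $f(t)$ by at most $2\varepsilon$. Each later rounding adds a martingale increment of size at most $\varepsilon/2$. Hence
$$E\big(f(t)-\ell(t)\big)^2\le4\varepsilon^2+J\varepsilon^2/4\le J\varepsilon^2. \tag{5.1}$$

In both cases below there are $O_\eta(n^2J^2)$ selected templates. We use the common threshold $\sqrt{2\log(n^2J^3)}\sim2\sqrt{\log n}$, for which the union bound tends to zero.

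*3) Amplitudes $A<32\sqrt{\log n}$:* Let each leaf be the array $P$ of its unit-width segment. Take $1/\varepsilon=\lceil\sqrt{J/\delta^3}\rceil$.

If $S$ is horizontal, then $f=\ell$. Otherwise $\ell(t)$ is uniform modulo one over the span of $S$, because the rise of $S$ is a nonzero integer. By (5.1) and Chebyshev's inequality, the set where $\lfloor f\rfloor\ne\lfloor\ell\rfloor$ has expected length at most $3\delta m$. Thus
$$\|T-P_S\|_2^2\le\|T-P_S\|_1\le8\delta m .$$
By (1.1), $\rho(T,S)\ge\sqrt{1-16\delta}$. For small $\delta$ we also have $\|T\|_2^2\ge m/4$, $\|T\|_1\le m$, and $\|T\|_\infty\le1$, so $T$ is 4-flat.

Choose $\delta$ with $(1+\eta)\sqrt{1-16\delta}>1$. The power then tends to one, and the cost is $O_\eta(n^2J^2)$.

*4) Amplitudes $A\ge32\sqrt{\log n}$:* Let $W\ge4$ be the largest power of two not exceeding $A^2/(256\log n)$. Sum each column in cells of $W$ pixels, using at most $n^2$ gates. Let each leaf be the sum of the cell at its left endpoint and the two vertically adjacent cells, omitting cells outside the image. Take $\delta=1/4$ and $\varepsilon=W/(4\sqrt J)$.

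In every covered column, (5.1) gives $T(x,y)\ge3/4$ whenever $|y-\ell(x)|\le W/2$. There are at least $W/2$ such pixels, and they include those met by $S$. Also $T\le1$, and its column sums are at most $3W$.

It follows that $T$ is 11-flat and $\rho(T,S)\ge1/(4\sqrt W)$. So $A\rho(T,S)\ge4\sqrt{\log n}$, and the power tends to one. The cost is $O(n^2J^2/W^2+n^2)$, which is $O(n^2\log^4n/A^4)$ because $A\le\log n$. $\square$

### B. The Role of Positivity

Theorem 1.4 fails if coefficients may have either sign. This is seen from the fast slant stack idea of [2]. Let
$$\Psi(z)=\Big(\frac{\sin\pi z}{n\sin(\pi z/n)}\Big)^2,\qquad T_\ell(x,y)=\Psi\big(y+\tfrac12-\ell(x+\tfrac12)\big).$$
Every column of $T_\ell$ sums to one. At the pixel containing the midpoint of $\ell$ in that column, $T_\ell\ge4/\pi^2$ and $P_\ell\ge1/2$. So $T_\ell$ is nonnegative and 7-flat, and $\rho(T_\ell,\ell)\ge1/5$.

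Since $\Psi$ is a trigonometric polynomial with $2n-1$ terms, all $n^2$ statistics can be computed in three passes: an FFT in $y$, a chirp transform in $x$ for each frequency, and an inverse FFT for each slope. The total cost is $O(n^2\log n)$. The extra logarithm in Theorem 1.4 is therefore caused by the absence of cancellation.

## APPENDIX I
## PROOF OF LEMMA 3.3

Let $u$ be uniform on $[-1/R,1/R]$ and independent of the walk.

*Stability of maximizers:* Let $f,\tilde f$ be $1/R$-Lipschitz on $[-z_0,z_0]$. Let $\Theta(u),\tilde\Theta(u)$ be the maximizers of $f(z)-uz$ and $\tilde f(z)-uz$, which are unique for almost every $u$. We claim that
$$\int_{-1/R}^{1/R}|\Theta-\tilde\Theta|\,du\le\int_{-z_0}^{z_0}|f'-\tilde f'|\,dz. \tag{I.1}$$
The argument is that of Crandall and Tartar [7]. The convex function $u\mapsto\max_z(f(z)-uz)$ has derivative $-\Theta(u)$. Evaluating it at $u=\pm1/R$ gives $\int\Theta\,du=\int f'\,dz$.

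Let $f^+$ and $f^-$ have derivatives $\max(f',\tilde f')$ and $\min(f',\tilde f')$. Adding a nondecreasing function cannot move a unique maximizer to the left. So $\Theta$ and $\tilde\Theta$ lie between $\Theta^-$ and $\Theta^+$. Integrating $\Theta^+-\Theta^-$ proves (I.1).

*Rounding the slope:* We have
$$(\log G[\ell,g,I])'(z)=R^{-1}\sum_p\pi_z(p)\,\mathrm{sign}(y-\ell(x)-z),$$
where $\pi_z$ is the probability distribution on $\{x\in I\}$ proportional to $\mu_g(p)\varphi(y-\ell(x)-z)$.

Replacing $\ell$ by $\hat\ell$ changes each $\pi_z(p)$ by a factor between $e^{-2\varepsilon/R}$ and $e^{2\varepsilon/R}$. It changes each sign only on a set of $z$ of length at most $\varepsilon$. Moreover $\pi_z\le e^{4w/R}\pi_0$ for $|z|\le2w$. Hence
$$\mathrm{dist}\big(G[\hat\ell,g,I],G[\ell,g,I]\big)\lesssim\varepsilon/R .$$
Combining this with (I.1), (2.7), (2.8), and Cauchy–Schwarz,
$$\sum_jE|\Theta_{j+1}-\Theta_j|\lesssim J\varepsilon+R\sqrt J=2J\varepsilon. \tag{I.2}$$

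*Anchoring:* Suppose $j$ is good. By (3.3), the function $f$ defining $\Theta_j$ satisfies
$$f(z_0)+f(-z_0)-2f(0)\le-\delta/4+4\varepsilon/R\le-\delta/5 .$$
Put $u_0=(f(z_0)-f(-z_0))/(2z_0)$, which lies in $[-1/R,1/R]$. If $|u-u_0|\le\delta/(20w)$, then $f(z)-uz$ is smaller at both endpoints than at $0$, by at least $\delta/20$. This function is $2/R$-Lipschitz, so $j$ is anchored.

Such a $u$ occurs with probability at least $\delta R/(40w)$. By Lemma 2.1, the average probability that $j$ is anchored is at least $p_1=\delta^2R/(640w)\gtrsim1$.

Finally, discard the values of $u$ for which the conditional version of the sum in (I.2) exceeds $2/p_1$ times its mean. They have probability at most $p_1/2$. For some remaining $u$, the average probability of anchoring is at least $p_1/2$. $\square$

## APPENDIX II
## PROOF OF LEMMA 4.1

*Step 1: The shifts have little entropy.* Let $K\ge0$ be least with $2^K\lambda\ge4w$, so that $K=O(\log J)$. For an offset $r$, put
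$$t_k^{(j)}=\big\lfloor(\Theta_j+r)/(2^k\lambda)\big\rfloor,\qquad \mathbf t_k=\big(t_k^{(j)}\big)_{j\in\mathcal J},\qquad 0\le k\le K .$$
Let $\sigma_k=\sum_jE|t_k^{(j+1)}-t_k^{(j)}|$.

For $r$ uniform on $[0,2^K\lambda)$, the mean of $\sigma_k$ is at most $\zeta^2J2^{-k}$. With probability at least $1/2$, the interval $[r-w,r+w]$ lies in a single cell of length $2^K\lambda$. So we can fix $r$ such that $t_K^{(j)}$ is a constant and $\sum_k\sqrt{J\sigma_k}\le C\zeta J$.

An integer random variable $Q$ has entropy $H(Q)\le C\sqrt{E|Q|}$, by comparison of $|Q|$ with a geometric variable. Describe $\mathbf t_k$ by its first term and its increments. Then
$$\sum_{k<K}H(\mathbf t_k)\le K^2+C\zeta J. \tag{II.1}$$

*Step 2: A factorization.* Fix $j$ and drop it from the notation. Let $v_k=\lfloor(X+s)/2^{j+3k}\rfloor$. Then $v_k$ determines $v_{k+1}$, and $t_k$ determines $t_{k+1}$. Revealing these variables alternately, from coarse to fine, gives
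$$P(\ell,v_0,t_0)=P(\ell,v_K)\,8^{-K}\,\pi_\ell(t_0\mid v_0)\,e^{U_j},$$
where
$$\pi_\ell(t_0\mid v_0)=\prod_{k<K}P(t_k\mid t_{k+1},v_{k+1},\ell),\qquad U_j=\sum_{k<K}\log\big(8P(v_k\mid t_k,v_{k+1},\ell)\big).$$
On null conditioning events, let $t_k$ be uniform on the two values compatible with $t_{k+1}$. Then $\pi_\ell(\cdot\mid v)$ is a probability distribution for every $v$, and so $Ee^{-U_j}\le1$.

Conditioning reduces entropy, so
$$EU_j\le\sum_{k<K}\big[\log8-H(v_k\mid v_{k+1},\mathbf t_k,\ell)\big].$$
Each bracket is a sum of the entropy deficits of three binary digits of $X+s$, each conditioned on the higher digits, $\mathbf t_k$, and $\ell$. For fixed $k$, a digit occurs for at most three values of $j$. By (2.2), $H(X\mid\ell)\ge\log(n/B)$. Together with (II.1), this gives
$$\sum_jEU_j\le3\sum_{k<K}\big[\log(2n)-H(X\mid\mathbf t_k,\ell)\big]\le3\sum_{k<K}\big[\log(2B)+H(\mathbf t_k)\big]\le C\zeta J .$$

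Let $\mathcal R_j=\{U_j\le1\}$. The function $z+e^{-z}-1$ is nonnegative, and is at least $1/e$ for $z\ge1$. Hence $P(\mathcal R_j^c)\le e\,EU_j$, which proves the bound on $\sum_jP(\mathcal R_j^c)$. By (2.2),
$$P(\mathcal R_j,\ \ell,\ v_0=v,\ t_0=t)\le\frac{eB2^j}{n^3}\,\pi_\ell(t\mid v). \tag{II.2}$$

*Step 3: A Hölder representation.* For each $\ell$, build a random integer function $f_\ell(v)$ from coarse to fine. For $k=K-1,\dots,0$, draw one value of $t_k$ for each value of $v_{k+1}$, using the conditional law in $\pi_\ell$. Let $f_\ell(v)$ be the resulting $t_0$. Then $f_\ell(v)$ has law $\pi_\ell(\cdot\mid v)$, and $\lfloor f_\ell/2^k\rfloor$ is constant within every level-$(j+3k)$ interval.

Call $v$ *interior* if its level-$j$ interval contains a $j$-interior column. Let $v,v'$ be interior, with $|v-v'|=d\ge1$. Take the least $k$ with $\omega2^{5k/2}\ge2d$. The two intervals then lie in one level-$(j+3k)$ interval, so
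$$|f_\ell(v)-f_\ell(v')|<2^k\le C(d/\omega)^{2/5}. \tag{II.3}$$
This also holds when $k>K$, since $t_K$ is constant.

*Step 4: Counting pairs of lines.* Let $x_1(v)=2^jv-s$. For lines $\ell,\ell'$, take $f_\ell$ and $f'_{\ell'}$ independent. Let $Q(\ell,\ell')$ be the expected number of interior $v$ with
$$\big|(\ell-\ell')(x_1(v))/\lambda+f_\ell(v)-f'_{\ell'}(v)\big|\le1 .$$
By (II.2), the probability in the lemma is at most
$$(eB2^j/n^3)^2\sum_{\ell,\ell'}Q(\ell,\ell'). \tag{II.4}$$
The sum runs over pairs with $|b-b'|\le\gamma\lambda2^{-j}$ that come within $2w$ of each other somewhere in $[-n,n]$. For $\beta\ge w/n$, at most $Cn^4\beta^2$ such pairs have $|b-b'|\le\beta$, because their endpoint heights differ by $O(n\beta)$.

Suppose $|b-b'|=\gamma'\lambda2^{-j}>0$. By (II.3), two solutions $v$ at distance $d\ge1$ satisfy $\gamma'd\le C(d/\omega)^{2/5}$. Hence
$$Q(\ell,\ell')\le C\omega^{-1}\big(1+\gamma'^{-5/3}\big).$$
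A dyadic range of slope differences above $w/n$ therefore contributes to (II.4) at most
$$C\omega^{-1}B^2\big(\gamma'^2+\gamma'^{1/3}\big)\lambda^2/n^2 .$$
These bounds sum geometrically over $\gamma'\le\gamma$.

For the pairs with $|b-b'|\le w/n$, use $Q\le2n/2^j$. Since $2^j\le\sqrt n$, they contribute at most $CB^2w^2n^{-5/2}$. As $w\le J\lambda$, this is at most $CB^2n^{-1/3}\lambda^2/n^2$. $\square$
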